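# A Short Proof of Single-Trajectory Hankel Concentration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balle and Maillard (2017) showed that the Hankel matrix estimated from one trajectory of a mixing probabilistic or stochastic weighted automaton concentrates around its mean. We prove this theorem from scratch with one convexity inequality, applied to two functions. Our bound implies theirs with its stated constants, holds in Frobenius norm, and depends more mildly on the word length and the mixing time. We also prove their bound for finite-state policies, assuming exploration at every step, at least two actions, and a nonempty word in the basis. Counterexamples show that this last bound fails if any of the three conditions is removed.

## 1. Introduction

Spectral algorithms recover a sequential model from an estimate of its Hankel matrix, so their statistical analysis rests on a concentration bound for that estimate (Hsu et al., 2012). Balle & Maillard (2017), henceforth BM, obtained such a bound when the data form a single trajectory. Their main result is Theorem 3, for probabilistic automata. Their Theorem 5 extends it unchanged to stochastic weighted automata, and their Theorem 6 is a variant for controlled systems.

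Following Kontorovich & Weiss (2014), BM view the norm of the error as a Lipschitz function of the trajectory. They then invoke the concentration theorem of Chazottes et al. (2007) and Kontorovich & Ramanan (2008). This requires a Lipschitz estimate and a separate bound on the expected error, obtained by sorting words by length and analysing their overlaps. We are not aware of a later proof. Related inequalities are known for matrix- and Hilbert-valued functions of Markov chains (Qiu et al., 2020; Kachaiev, 2026; Kachaiev et al., 2026), but a stochastic weighted automaton need not have a finite hidden chain (Jaeger, 2000).

The error is a sum of vectors, and using this directly makes the general Lipschitz theory unnecessary. Our contributions are the following:

1. A Hankel concentration bound for any process that forgets its past at a summable rate. The only probability inequality quoted in its proof is Markov's (Section 3).
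2. Theorems 3 and 5 of BM as a corollary, with their factor $LC/(\theta(1-\theta))$ improved to $2\sqrt{L+C/(1-\theta)}$ (Section 4).
3. A separate proof of their Theorem 6 under three conditions, none of which can be dropped (Section 5).

Our main tool combines two known ideas. Summation by parts for a convex function of a dependent sum is due to Rio (2000, Theorem 2.3). It was developed by Dedecker & Doukhan (2003) and, for vectors, by Dedecker & Merlevède (2014). The function $\cosh\|\cdot\|$ comes from the martingale inequalities of Pinelis (1994). Up to constants, the tail bound in our Lemma 1 is the Hilbert case of Corollary 3.2 of Dedecker & Merlevède (2014). They reach it through moment bounds and a nonlinear differential inequality, whereas a linear recursion suffices here.

Sections 2–4 contain the whole proof of the main theorem. The appendices concern only the controlled case.

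## 2. Background

Let $\xi=x_1x_2\cdots$ be a random infinite word over a finite alphabet $\Sigma$, and let $\epsilon$ denote the empty word. We write $\mathbb E_k$ for expectation given $x_{1:k}=x_1\cdots x_k$. For matrices, $\|\cdot\|_2\le\|\cdot\|_F$ are the spectral and Frobenius norms.

**Weighted and probabilistic automata** A weighted finite automaton (WFA) $\mathbb A=\langle\alpha,\beta,\{A_\sigma\}\rangle$ computes $f_{\mathbb A}(w)=\alpha^\top A_w\beta$, where $A_w=A_{w_1}\cdots A_{w_{|w|}}$. It is *stochastic* (an SWFA) and generates $\xi$ if $f_{\mathbb A}(w)=\mathbb P[x_{1:|w|}=w]$ for all $w$. Put $A=\sum_\sigma A_\sigma$. A *probabilistic* automaton (PFA) is an SWFA with nonnegative weights, $\beta=\mathbf 1$ and $A\beta=\beta$. As in BM, other SWFA are taken to be minimal. Then again $A\beta=\beta$, because the vectors $\alpha^\top A_w$ span the space and annihilate $A\beta-\beta$.

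**Geometric mixing** BM measure mixing with a convex cone $\mathcal K$ that contains $\beta$, is preserved by every $A_\sigma$, and on which $\alpha^\top$ is nonnegative. Any such cone will do below. Put
$$\|y\|_*=\sup\{y^\top v:\ \beta+v\in\mathcal K,\ \beta-v\in\mathcal K\}.$$
The automaton is *$(C,\theta)$-geometrically mixing*, with $0<\theta<1$, if
$$\|(y-y')^\top A^j\|_*\le C\theta^j\|y-y'\|_*\qquad(j\ge0)\tag{1}$$
whenever $y^\top\beta=y'^\top\beta=1$. For a PFA, $\mathcal K$ is the nonnegative orthant, $\|\cdot\|_*=\|\cdot\|_1$, and (1) is required only for probability vectors. The case $j=0$ gives $C\ge1$. We keep this normalization for one-state automata, where (1) is vacuous.

**Forgetting time** For an arbitrary process, let
$$\eta_j=\sup\big|\mathbb P[x_{k+j+1:k+j+n}\in Z\mid x_{1:k}=u]-\mathbb P[x_{k+j+1:k+j+n}\in Z\mid x_{1:k}=u']\big|,$$
over all $k,n$, all $Z\subseteq\Sigma^n$, and all $u,u'\in\Sigma^k$ of positive probability. Set $\tau=1+\sum_{j\ge1}\eta_j$.

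If $F$ is a function of $x_{k+j+1:k+j+n}$ whose range has diameter at most $\Delta$ in some norm, then
$$\|\mathbb E_kF-\mathbb EF\|\le\eta_j\Delta.\tag{2}$$
Indeed, two laws at total variation distance $\eta$ differ by $\eta$ times a difference of probability measures, and $\mathbb EF$ is an average of the values of $\mathbb E_kF$.

**Hankel matrices** Fix finite nonempty sets of words $\mathcal U,\mathcal V$, and let $L=\max_{u\in\mathcal U,v\in\mathcal V}|uv|$. The estimator of BM and its mean are the $\mathcal U\times\mathcal V$ matrices
$$\widehat H=\frac1t\sum_{s=1}^tM_s,\qquad \bar H=\mathbb E\widehat H,\qquad\text{where } M_s(u,v)=\mathbb I\{x_{s:s+|uv|-1}=uv\}.$$
Let $m$ be the sum of the entries of $\bar H$. Let $n_{\mathcal U},n_{\mathcal V}$ count the distinct word lengths in $\mathcal U,\mathcal V$, and put $d=\min\{|\mathcal U||\mathcal V|,\,2n_{\mathcal U}n_{\mathcal V}\}$.

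## 3. Single-Trajectory Hankel Concentration

### 3.1. Concentration Result

The following bound needs neither an automaton nor stationarity.

**Theorem 1 (Single-trajectory, Frobenius norm)** *If $\tau<\infty$, then for all $t\ge1$ and $\delta\in(0,1)$,*
$$\mathbb P\left[\|\widehat H-\bar H\|_F\ge\sqrt{\frac{2(L+\tau)\big(m+4d\ln(1/\delta)\big)}{t}}\right]\le\delta.$$

### 3.2. A Convexity Lemma

**Lemma 1 (Second moment and tail)** *Let $Y_1,\dots,Y_t$ be bounded random vectors in a Euclidean space, adapted to a filtration $(\mathcal G_k)$. Put $S_n=Y_1+\dots+Y_n$ and $R_{k,n}=\mathbb E[Y_k+\dots+Y_n\mid\mathcal G_k]$.*

*(i) We have $\mathbb E\|S_t\|^2\le2\sum_{k=1}^t\mathbb E\langle Y_k,R_{k,t}\rangle$.*

*(ii) If $\|Y_k\|\le1$ and $\|R_{k,n}\|\le b$ for all $k\le n\le t$, where $b\ge1$, then $\mathbb P[\|S_t\|\ge z]\le2e^{-z^2/(5tb)}$ for all $z>0$.*

**Proof.** Let $\Phi$ be smooth and convex with $\nabla\Phi(0)=0$. Convexity and summation by parts give
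$$\Phi(S_n)-\Phi(0)\le\sum_{k=1}^n\langle\nabla\Phi(S_k),Y_k\rangle=\sum_{k=1}^n\langle\nabla\Phi(S_k)-\nabla\Phi(S_{k-1}),\,Y_k+\dots+Y_n\rangle.$$
Conditioning the $k$th term on $\mathcal G_k$, we obtain
$$\mathbb E\Phi(S_n)\le\Phi(0)+\sum_{k=1}^n\mathbb E\langle\nabla\Phi(S_k)-\nabla\Phi(S_{k-1}),\,R_{k,n}\rangle.\tag{3}$$
The choice $\Phi(y)=\|y\|^2$ gives (i).

For (ii) we may assume $z\le t$. Take $\Phi(y)=\cosh(\lambda\|y\|)$ with $\lambda=z/(2tb)$, and put $c=\lambda^2b\le1/4$. The Hessian of $\Phi$ has eigenvalues $\lambda^2\cosh(\lambda\|y\|)$ and $\lambda\sinh(\lambda\|y\|)/\|y\|$, both in $[0,\lambda^2\Phi(y)]$. Integrating along a segment and using the convexity of $\Phi$ gives
$$\|\nabla\Phi(S_k)-\nabla\Phi(S_{k-1})\|\le\tfrac12\lambda^2\big(\Phi(S_{k-1})+\Phi(S_k)\big).$$
Hence (3) yields
$$\mathbb E\Phi(S_n)\le v_n:=1+\frac c2\sum_{k=1}^n\big(\mathbb E\Phi(S_{k-1})+\mathbb E\Phi(S_k)\big).$$
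Since $v_n$ is increasing, $v_n-v_{n-1}\le cv_n$. Therefore $v_t\le(1-c)^{-t}\le e^{6ct/5}$, the last step because $c\le1/4$. By Markov's inequality,
$$\mathbb P[\|S_t\|\ge z]\le2e^{-\lambda z+6ct/5}=2e^{-z^2/(5tb)}.\qquad\square$$

### 3.3. Proof of Theorem 1

The error vanishes if $L=0$, so let $L\ge1$. We use Lemma 1 with the Frobenius inner product and
$$Y_s=M_s-\mathbb EM_s,\qquad\mathcal G_k=\sigma(x_{1:k+L-1}),\qquad b=L+\tau.$$
Thus $S_t=t(\widehat H-\bar H)$.

**Forecast step** As BM observe, $M_s$ is a 0–1 matrix with at most one 1 for each pair of lengths $(|u|,|v|)$. Hence $m\le n_{\mathcal U}n_{\mathcal V}\le d$, and the range of $M_s$ has Frobenius diameter at most $\sqrt d$. Each entry has range of diameter at most 1.

In $R_{k,n}$, bound the terms $Y_k,\dots,Y_{k+L}$ by the diameter. By (2), the term $Y_{k+L+j}$ with $j\ge1$ contributes at most $\eta_j$ times the diameter. Therefore
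$$\|Y_k\|_F\le\sqrt d,\qquad\|R_{k,n}\|_F\le b\sqrt d,\qquad|R_{k,n}(u,v)|\le b.$$

**Concentration step** Since $\mathbb ER_{k,t}=0$ and $M_k\ge0$, part (i) gives
$$\mathbb E\|S_t\|_F^2\le2\sum_{k=1}^t\mathbb E\langle M_k,R_{k,t}\rangle\le2tbm.$$
Let $z^2=2tb(m+4d\ln(1/\delta))$. If $\delta\ge1/4$, then $4\ln(1/\delta)\ge(1-\delta)/\delta$, so Markov's inequality and $m\le d$ give
$$\mathbb P[\|S_t\|_F\ge z]\le\frac1{1+4\ln(1/\delta)}\le\delta.$$
If $\delta<1/4$, part (ii) applied to $Y_k/\sqrt d$ bounds the same probability by $2\delta^{8/5}\le\delta$. $\square$

## 4. Application to PFA and Stochastic WFA

It remains to bound $\tau$. The next argument condenses the cone computations in Lemmas 3 and 4 of BM and covers both classes of automata.

**Lemma 2 (Forgetting for automata)** *A $(C,\theta)$-geometrically mixing PFA or SWFA satisfies $\eta_j\le C\theta^j$, and hence $\tau\le C/(1-\theta)$.*

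**Proof.** For a history $u$ of positive probability, put $\alpha_u^\top=\alpha^\top A_u/f_{\mathbb A}(u)$. This functional is nonnegative on $\mathcal K$ and equals 1 at $\beta$, so $\|\alpha_u\|_*\le1$.

Given $Z\subseteq\Sigma^n$, let $v=\sum_{w\in Z}A_w\beta-\sum_{w\in\Sigma^n\setminus Z}A_w\beta$. Since $\beta=\sum_{w\in\Sigma^n}A_w\beta$, we have $\beta\pm v\in\mathcal K$. The difference of probabilities defining $\eta_j$ equals $\frac12(\alpha_u-\alpha_{u'})^\top A^jv$. By (1), its absolute value is at most $C\theta^j$. $\square$

**Corollary 1 (Theorems 3 and 5 of BM)** *Let $\xi$ be generated by a $(C,\theta)$-geometrically mixing PFA or SWFA. For all $t\ge1$ and $\delta\in(0,1)$,*
$$\mathbb P\left[\|\widehat H-\bar H\|_2\ge\left(\sqrt L+\sqrt{\frac{2C}{1-\theta}}\right)\sqrt{\frac{2m}t}+\frac{2LC}{\theta(1-\theta)}\sqrt{\Big(1+\frac{L-1}t\Big)\frac{d\ln(1/\delta)}{2t}}\right]\le\delta.$$

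**Proof.** If $L=0$, the error is zero and the threshold is positive. Let $L\ge1$. By Lemma 2,
$$\Gamma:=\frac C{\theta(1-\theta)}=\frac C\theta+\frac C{1-\theta}\ge\max\{4,\,1+\tau\}.\tag{4}$$
Thus $4(L+\tau)\le L^2\Gamma^2$, and the threshold in Theorem 1 is at most
$$(\sqrt L+\sqrt\tau)\sqrt{2m/t}+L\Gamma\sqrt{2d\ln(1/\delta)/t}.$$
This is at most the stated threshold. $\square$

## 5. The Controlled Case

Now let $\Sigma=\mathcal O\times\mathcal A$. The environment $\mathbb A$ gives the probability $f_{\mathbb A}(w)$ of the observations in $w$ given its actions. The policy gives the probability $\pi(w)$ of the actions given the observations. Both equal 1 at $\epsilon$, and
$$\sum_of_{\mathbb A}(u(o,a))=f_{\mathbb A}(u),\qquad\sum_a\pi(u(o,a))=\pi(u).$$
The trajectory is generated by the product automaton $\mathbb B$, which computes $f_{\mathbb A}(w)\pi(w)$. We write $\bar{\mathbb A}$ for the product of $\mathbb A$ with the uniform policy.

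**Assumption 1 (Stepwise exploration)** *There is $\varepsilon>0$ such that $\pi(u\sigma)\ge\varepsilon\,\pi(u)$ for all words $u$ and all $\sigma\in\Sigma$.*

The exploration assumption of BM states both the cumulative bound $\pi(w)\ge\varepsilon^{|w|}$ and a stepwise bound, presenting the second as a consequence of the first. The stepwise bound is in fact stronger, and the difference matters (Remark 1).

For $\kappa>1/\varepsilon$, the estimator is
$$\widehat H(u,v)=\frac1t\sum_{s=0}^{t-1}\varphi_s(uv),\qquad\varphi_s(w)=\frac{\mathbb I\{x_{s+1:s+|w|}=w\}}{\kappa^s\,\pi(x_{1:s+|w|})}.$$
The policy cancels in expectation, so $\mathbb E\varphi_s(w)=\kappa^{-s}\alpha^\top A^sA_w\beta$. Hence $\tilde H=\mathbb E\widehat H$ is the target matrix of BM. Let $\tilde m$ be the sum of its entries, and put
$$r=\frac1{\kappa\varepsilon},\qquad\Lambda=\varepsilon^{-L},\qquad N=|\mathcal U||\mathcal V|,\qquad\bar m=\sum_{u,v}\frac1t\sum_{s=0}^{t-1}\frac{\alpha^\top A^sA_{uv}\beta}{|\mathcal A|^{s+|uv|}}.$$

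### 5.1. Concentration Results

The following theorem is proved in Appendix A.

**Theorem 2 (Controlled case, Frobenius norm)** *Suppose that Assumption 1 holds, $\kappa\varepsilon>1$, $|\mathcal A|\ge2$, $L\ge1$, and the trajectory has forgetting time $\tau<\infty$. For all $t\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|\widehat H-\tilde H\|_F\le\sqrt{\frac{\tilde m}{t(1-r)}}+\sqrt{\frac{2L\Lambda\tilde m}t}+\Lambda(1+\tau)\sqrt{\frac{2N\ln(1/\delta)}t}.$$

**Corollary 2 (Theorem 6 of BM)** *Suppose in addition that $\mathbb B$ is $(C,\theta)$-geometrically mixing and $\bar{\mathbb A}$ is $(\bar C,\bar\theta)$-geometrically mixing. With probability at least $1-\delta$,*
$$\|\widehat H-\tilde H\|_2\le\sqrt{\frac{\tilde m}{t\varepsilon^L(1-r^2)}}+\sqrt{\frac{2\bar m}{t\varepsilon^{2L}}\Big(L+\frac{\bar C}{1-\bar\theta}\Big)}+\frac C{\theta(1-\theta)\varepsilon^L}\sqrt{\frac{2N\ln(1/\delta)}t}.\tag{5}$$

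**Proof.** From $2\le|\mathcal A|\le1/\varepsilon<\kappa$ we get $1+r\le\Lambda$ and $\tilde m\le\Lambda\bar m$. These two inequalities and (4) compare the bounds term by term. The mixing of $\bar{\mathbb A}$ is not needed. $\square$

**Remark 1** *Inequality (5) can fail if exploration is only cumulative, if $|\mathcal A|=1$, or if $L=0$ (Appendix B). The proof in BM derives a Lipschitz constant containing a factor $1/(1-r)$ and omits that factor in its last step.*

**Remark 2** *Step 1 of Appendix A shows that the first term in Theorem 2 is at least $\|\tilde H\|_F$. Under the hypotheses of that theorem, neither it nor (5) therefore certifies a small relative error. This limitation does not affect Theorem 1.*

## 6. Conclusion

The main theorem of BM follows from a single estimate: given the past, the expected sum of the remaining errors is at most $L+\tau$ times the diameter of one term. Inequality (3) turns this estimate into both the second moment bound and the Gaussian tail. The automaton is used only to bound $\tau$.

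## A. Concentration with Finite-State Control

We use Hoeffding's lemma (Hoeffding, 1963): a centered variable $Z$ with values in an interval of length $c$ satisfies $\mathbb Ee^{\lambda Z}\le e^{\lambda^2c^2/8}$ for all real $\lambda$. We write $\operatorname{osc}Z$ for the difference between the largest and smallest values that $Z$ takes with positive probability.

**Proof of Theorem 2:**

Let $S=t(\widehat H-\tilde H)$. Fix an entry $(u,v)$ and write $w=uv$, $l=|w|$, $\varphi_s=\varphi_s(w)$ and $X=\sum_{s=0}^{t-1}\varphi_s$. Put
$$\omega_k=\frac{\pi(x_{1:k-1})}{\kappa\,\pi(x_{1:k})},\qquad W_s=\omega_1\cdots\omega_s,\qquad h_s=\frac{f_{\mathbb A}(x_{1:s}w)}{f_{\mathbb A}(x_{1:s})}\in[0,1],\qquad q=\frac{|\mathcal A|}\kappa.$$
Then $\omega_k\le r$, $q\le r$, $\varepsilon\le1/2$ and $\Lambda\ge2$. In a conditional expectation, the probabilities of future actions cancel against the weights. Hence
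$$\mathbb E_{k-1}\omega_k=q,\qquad\mathbb E_s\varphi_s=W_sh_s,\qquad0\le\mathbb E_{s+j}\varphi_s\le\varepsilon^{-j}\quad(0\le j\le l).\tag{6}$$

**Step 1: Control of the second moment.** Write $X=P+\sum_sD_s$, where $P=\sum_sW_sh_s$ and $D_s=\varphi_s-\mathbb E_s\varphi_s$. Since $0\le P\le1/(1-r)$ and $\mathbb EP=\mathbb EX$,
$$\operatorname{Var}P+(\mathbb EX)^2=\mathbb EP^2\le\frac{\mathbb EX}{1-r}.$$
The variables $D_s,D_{s'}$ are orthogonal when $|s-s'|\ge L$, and $\mathbb ED_s^2\le\mathbb E\varphi_s^2\le\Lambda\,\mathbb E\varphi_s$. Thus $\mathbb E(\sum_sD_s)^2\le2L\Lambda\,\mathbb EX$. Summing over entries and using the triangle inequality in $L^2$ gives
$$\max\Big\{\sqrt{\mathbb E\|S\|_F^2},\ \|t\tilde H\|_F\Big\}\le T:=\sqrt{\frac{t\tilde m}{1-r}}+\sqrt{2L\Lambda t\tilde m}.\tag{7}$$

**Step 2: Control of one entry.** We show that, with $\sigma^2=t\Lambda^2(1+\tau)^2$,
$$\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2\sigma^2/2}\qquad(\lambda\in\mathbb R).\tag{8}$$

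**Step 2.1.** Let $p=1-(|\mathcal A|-1)/\kappa$. Every conditional action probability $\varpi$ satisfies $1/\kappa<\varepsilon\le\varpi\le p$, and $p-1/\kappa=1-q$. So both $1/(\kappa\varpi)$ and $\varpi/p$ lie in $(0,1]$ and within $(1-q)/\varepsilon$ of 1.

The variable $h'_s=p^{-l}\,\mathbb E_s\mathbb I\{x_{s+1:s+l}=w\}$ equals $h_s$ times $l$ factors of the form $\varpi/p$. Since $l/\varepsilon\le\Lambda$, we get
$$0\le1-\omega_k\le(1-q)/\varepsilon,\qquad0\le h_s-h'_s\le\Lambda(1-q).\tag{9}$$

**Step 2.2.** For $k<t$, let
$$G_k=W_k^{-1}\,\mathbb E_k\sum_{s=k}^{t-1}W_sh_s\in\Big[0,\frac1{1-q}\Big].$$
We claim that $\operatorname{osc}G_k\le2\Lambda\tau$. Define $G'_k$ in the same way from $h'_s$. By (6) and (9), $0\le G_k-G'_k\le\Lambda$.

Let $Q_j=\sum_{s=j}^{t-1}\mathbb E_jh'_s$. Its first term lies in $[0,1]$, and each term with $s>j$ has oscillation at most $p^{-l}\eta_{s-j}\le\Lambda\eta_{s-j}$. Hence
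$$\operatorname{osc}Q_j\le1+\Lambda(\tau-1)\le\Lambda(\tau-\tfrac12).$$
Summation by parts gives
$$G'_k=Q_k-\sum_{j=k+1}^{t-1}\mathbb E_k\Big[\frac{W_{j-1}-W_j}{W_k}\,Q_j\Big].$$
The coefficients $(W_{j-1}-W_j)/W_k$ are nonnegative. Their conditional means are the constants $(1-q)q^{j-k-1}$, whose sum is at most 1. Thus $\operatorname{osc}G'_k\le2\Lambda(\tau-\frac12)$, which proves the claim.

**Step 2.3.** Fix $x_{1:k-1}$ and let $x_k$ vary in $\mathbb E_kX=\sum_s\mathbb E_k\varphi_s$. There are three kinds of terms.

- Terms with $s+l<k$ do not change.
- The term $s=k-j$, for $1\le j\le l$, stays in $[0,\varepsilon^{-j}]$ by (6).
- Terms with $s\ge k$ exist only if $k<t$. They sum to $W_{k-1}\big(G_k-(1-\omega_k)G_k\big)$, which varies by at most $2\Lambda\tau+1/\varepsilon$ by Step 2.2 and (9).

So the martingale increment $\mathbb E_kX-\mathbb E_{k-1}X$ lies, conditionally, in an interval of length
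$$c_k=\sum_{j=1}^l\varepsilon^{-j}\,\mathbb I\{0\le k-j<t\}+(2\Lambda\tau+1/\varepsilon)\,\mathbb I\{k<t\}.$$
Since $\varepsilon\le1/2$, we have $1/\varepsilon+\sum_{j=1}^L\varepsilon^{-j}\le2\Lambda$. With $c=2\Lambda(1+\tau)$, it follows that $c_k\le c$ and $\sum_{k\ge1}c_k\le tc$. Hence $\sum_kc_k^2\le4\sigma^2$, and Hoeffding's lemma applied to each increment gives (8).

**Step 3: From entries to the matrix.** Let $\nu=\ln(1/\delta)$ and $z=\sigma\sqrt{2\nu}$. We must show that $\mathbb P[\|S\|_F>T+\sqrt N z]\le\delta$.

Suppose first that $\nu\le1$, and let $V=\mathbb E\|S\|_F^2$. We have $V\le T^2$ by (7) and $V\le N\sigma^2$ by (8). Thus $(T+\sqrt Nz)^2\ge(1+2\nu)V\ge e^\nu V$, and Markov's inequality applies.

Suppose now that $\nu>1$, and let $S_+$ be the entrywise positive part of $S$. Since $S\ge-t\tilde H$ entrywise, (7) gives $\|S\|_F\le T+\|S_+\|_F$. Use Jensen's inequality, then $y_+\le e^{y-1}$, then (8) with $\lambda=2\nu/z$:
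$$\mathbb E\Big(\frac{\|S_+\|_F^2}{Nz^2}\Big)^\nu\le\frac1N\sum_{u,v}\mathbb E\Big(\frac{S_+(u,v)}z\Big)^{2\nu}\le\frac1N\sum_{u,v}\mathbb Ee^{2\nu(S(u,v)/z-1)}\le e^{-\nu}.$$
Markov's inequality completes the proof. $\square$

## B. Counterexamples in the Controlled Case

Each example drops one condition of Theorem 2 and keeps the others. We let $t\to\infty$ and choose $\kappa$ so that $r=1-1/t$. Then
$$t(1-r^2)\to2,\qquad\frac1t\sum_{s<t}r^s\ge1-1/e>0.63.$$
The two identities in (6) still hold, so every entry of $\tilde H$ is at most $1/(t(1-q))$. All the automata forget their state in one step, so we may take $C=\bar C=1$ and $\theta=\bar\theta=1/2$.

In each case we find an event whose probability stays bounded away from zero. For any fixed $\delta$, inequality (5) fails on that event once $t$ is large. A sufficiently small $\delta$ then gives a counterexample.

**Cumulative exploration only** Let $\mathcal O=\mathcal A=\{\pm1\}$, with independent uniform observations. The policy has a state $y\in\{\pm1\}$, initially uniform. It plays $a$ with probability $e^{\gamma ay}/(2\cosh\gamma)$ and moves to state $yo$, where $o$ is the current observation and $\gamma=\sqrt{198/t}$. With $J_n=\sum_{k\le n}a_ko_1\cdots o_{k-1}$ and $\varepsilon=1/(2\cosh\gamma)$, we have
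$$\pi(x_{1:n})=\varepsilon^n\cosh(\gamma J_n)\ge\varepsilon^n.$$
Take $\mathcal U=\{\epsilon\}$ and $\mathcal V=\{\epsilon,(1,1)\}$. Since $q=r/\cosh\gamma$, we have $t(1-q)\to100$. The right side of (5) is therefore eventually below $0.15$.

The law of $(J_n)_{n\le t}$ has density at least $(\cosh\gamma)^{-t}\ge e^{-99}$ with respect to simple random walk. By Donsker's theorem, the event $\max_{n\le t}|\gamma J_n|\le1$ thus has probability bounded away from zero. On it, $\widehat H(\epsilon,\epsilon)\ge0.63/\cosh1>0.4$, so the error eventually exceeds $0.38$.

**One action** Let $|\mathcal A|=1$ and $\varepsilon=1$. The observations are independent bits, equal to 0 with probability $100^{-1/t}$. Take $\mathcal U=\{\epsilon\}$ and $\mathcal V=\{0^t\}$. Then $\tilde m\le\bar m=0.01$, and the right side of (5) is eventually below $0.22$. With probability $10^{-4}$ the first $2t$ observations are all 0, and the error then exceeds $0.6$.

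**Only the empty word** Take $\mathcal U=\mathcal V=\{\epsilon\}$, one observation, and $t-99$ actions. Actions are drawn independently, one with probability $100/t$ and each of the others with probability $\varepsilon=1/t$. Again $t(1-q)\to100$, and the right side of (5) is eventually below $0.08$. With probability tending to $e^{-100}$, the favoured action is not played in the first $t$ steps. Then $W_s=r^s$ for all $s<t$, and the error eventually exceeds $0.6$.
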